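# The Price of Precision: Beating the Quadratic Law in Urban Neighbourhood Games Can Require Exponentially Steep Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** How cheaply can a planner guarantee that every equilibrium of a city is good? In the bounded neighbourhood game with concave utilities, Gairing, Vetta and Zhao secure welfare $\epsilon\cdot\mathtt{opt}$ at cost $0.81\epsilon^2\cdot\mathtt{opt}$, and state that the quadratic order cannot be improved. We study investments that never lower a utility but may otherwise have any shape. The answer then depends on their steepness $L$, a normalised Lipschitz constant. For every fixed number $n\ge10^5$ of neighbourhoods, the worst-case cost is
$$\Theta\big(\min\{\epsilon^2,\ \epsilon/\log L\}\big)\cdot\mathtt{opt}.$$
With unlimited steepness, every city can therefore secure its optimal welfare at arbitrarily small cost. Yet in some cities, beating the quadratic order requires $L>2^{1/\epsilon}$. For mixed equilibria of a large finite population of $M$ agents, with non-binding capacities and $\epsilon\ge M^{-1/3}$, the same law holds with $\log M$ in place of $\log L$ and with no assumption on steepness.

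## 1 Introduction

Can a city substitute precision for money? Residents choose where to live, and their choices can leave a city far below its optimal welfare $\mathtt{opt}$. Gairing, Vetta and Zhao [2] showed that a planner can repair much of this cheaply. By placing a floor under the utilities of well-chosen neighbourhoods, she spends at most $0.81\epsilon^2\cdot\mathtt{opt}$ and obtains welfare $\epsilon\cdot\mathtt{opt}$ in every equilibrium. They also state a lower bound of $0.12\epsilon^2\cdot\mathtt{opt}$ and ask for the exact constant.

In their model an investment costs the area between the old and new utility curves. A tall, narrow *spike*, which rewards a neighbourhood only near one population size, is thus almost free. A planner might hope to place a spike at each bad equilibrium. The difficulty is that the flanks of a spike support new equilibria, which need spikes of their own.

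We determine the outcome of this process. *The planner can always finish it at arbitrarily small cost. In the worst case, however, she must build spikes on so many different scales that the cost falls only with the logarithm of their steepness.* The quadratic lower bound therefore fails if steepness is unlimited, but it holds against investments of every shape until steepness is exponential in $1/\epsilon$.

Section 2 gives the model and the results, and Section 3 discusses earlier work. Section 4 illustrates the mechanism in a small city. Section 5 proves the main result, the lower bound of Theorem 1. Section 6 proves the matching upper bound, and Section 7 transfers both to finite populations. Section 8 concludes.

## 2 A Model of Urban Planning with Limited Precision

We use the non-atomic model of [2]. There are $n$ neighbourhoods with capacities $u_i>0$, and a population $N$ with $\max_i u_i\le N\le\sum_i u_i$. A state $\mathbf x$ is *feasible* if $0\le x_i\le u_i$ and $\sum_i x_i=N$. Each resident of neighbourhood $i$ has utility $f_i(x_i)$, where $f_i$ is continuous, concave and non-negative. The largest welfare $\sum_i x_if_i(x_i)$ of a feasible state is $\mathtt{opt}$, which we assume is positive. Logarithms are to base 2, and $z^+=\max\{z,0\}$.

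### 2.1 Investments and Nash Equilibria

An *investment* replaces each $f_i$ by a continuous function $g_i\ge f_i$. Its *cost* is $\sum_i\int_0^{u_i}(g_i-f_i)$. As in [2], the $g_i$ need not be concave.

A feasible state is a *Nash equilibrium* if $g_i(x_i)\ge g_j(x_j)$ whenever $x_i>0$ and $x_j<u_j$. Equilibria exist, since any maximiser of $\sum_i\int_0^{x_i}g_i$ is one. The investment *secures* welfare $W$ if $\sum_i x_ig_i(x_i)\ge W$ at every equilibrium, stable or not.

An investment is *$L$-steep* if each $g_i-f_i$ is Lipschitz with constant $L\cdot\mathtt{opt}/u_i^2$. This makes $L$ independent of the units of population and utility.

### 2.2 The Power of a Spike

The lower bound in [2, Theorem 2] uses $N=u_1=u_2=1$, $f_1(x)=1-x$ and $f_2=0$, so that $\mathtt{opt}=1/4$. Its proof computes the cost of a flat floor. Consider instead
$$g_1(x)=1-x+\tfrac14\big(1-L(1-x)\big)^+,\qquad g_2=0,$$
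where $L\ge2$. Since $g_1>0$, the only equilibrium is $(1,0)$, and its welfare is $\mathtt{opt}$. This investment is $L$-steep and costs only $\mathtt{opt}/(2L)$. A lower bound that covers investments of all shapes needs a different city.

### 2.3 Our Results

Our main theorem gives a city in which steepness is exponentially less useful.

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. For every $n\ge10^5$ and $\epsilon\in(0,1]$, there is an instance with $n$ neighbourhoods in which, for every $L\ge2$, every $L$-steep investment securing $\epsilon\cdot\mathtt{opt}$ costs at least $c_1\min\{\epsilon^2,\epsilon/\log L\}\cdot\mathtt{opt}$.*

Thus, to undercut $c_1\epsilon^2\cdot\mathtt{opt}$ by a factor $K>1$, the planner needs $L\ge2^{K/\epsilon}$. We have not tried to optimise $c_1$ or the number $10^5$. For fixed $n$, the bound is tight in both $\epsilon$ and $L$.

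**Theorem 2.** *For every instance with $n$ neighbourhoods, every $\epsilon\in(0,1]$ and every $L\ge2$, some $L$-steep investment secures $\epsilon\cdot\mathtt{opt}$ at cost at most $\min\{n\epsilon^2,\ 84n^3\epsilon/\log L\}\cdot\mathtt{opt}$.*

Letting $L\to\infty$ shows that, if all continuous investments are allowed, the constant asked for in [2] is zero.

In a finite population, random fluctuations limit the planner's precision, so steepness need not be assumed. Let every capacity equal $N$, and let there be $M$ agents of mass $N/M$ each. A *finite investment* is any array of numbers $s_i(\ell)\ge0$, for $1\le\ell\le M$. When $\ell$ agents choose neighbourhood $i$, each has utility $f_i(\ell N/M)+s_i(\ell)$. The cost is $\frac NM\sum_{i,\ell}s_i(\ell)$. Here $\mathtt{opt}$ is the largest original welfare of an assignment of the agents.

**Theorem 3.** *Fix $n\ge10^5$. Let $M$ be sufficiently large in terms of $n$, and let $M^{-1/3}\le\epsilon\le1$. Over instances with $n$ neighbourhoods of capacity $N$, the worst-case cost of ensuring expected welfare at least $\epsilon\cdot\mathtt{opt}$ in every mixed Nash equilibrium is $\Theta(\min\{\epsilon^2,\epsilon/\log M\})\cdot\mathtt{opt}$. The implied constants depend only on $n$.*

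## 3 Background and Related Literature

The bounded neighbourhood model is due to Schelling [8], and its single-population form to Grauwin et al. [3]. The closest work is that of Gairing, Vetta and Zhao [2], who introduced the area cost and the problem studied here. The quadratic part of Theorem 2 is a simple variant of their floor construction, adjusted to control steepness. Their constant $0.81$, unlike ours, is independent of $n$. The logarithmic bounds are the contribution of this paper.

Taxes and subsidies in congestion games have been studied widely; see Paccagnan and Gairing [7] and Ferguson, Brown and Marden [1]. Monderer and Tennenholtz [6] showed that promised payments can steer a game at no cost when they are never paid out. Spikes are cheap for a different reason: residents do receive them, but they occupy little area. Removing bad equilibria by ranking otherwise similar objects is reminiscent of the divide-and-conquer contracts studied by Segal [9].

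Our Lemma 1 is a form of the mountain-climbing principle of Whittaker [11] and Huneke [5], and we prove the version we need. The overall phenomenon, in which many sign conditions on sums force an exponential range of scales, is analogous to Håstad's lower bound on the weights of threshold gates [4]. We also use Brouwer's fixed point theorem and the Hardy–Littlewood maximal inequality [10, Chapter 3]. The latter states that, for integrable $e\ge0$ on $\mathbb R$, the set of $y$ with $\sup_{R>0}\frac1{2R}\int_{y-R}^{y+R}e>\alpha$ has measure at most $\frac3\alpha\int e$.

## 4 Case Study: Spikes Create New Equilibria

Take four neighbourhoods with $N=u_i=1$ and $f_i(x)=x$. The states $(\frac14,\frac14,\frac14,\frac14)$ and $(\frac12,\frac12,0,0)$ are suboptimal equilibria. For small $w>0$, the investment
$$g_i(x)=\max\big\{x,\ 1-|x-\tfrac14|/w,\ 1-|x-\tfrac12|/w\big\}$$
lifts both to the optimal welfare 1.

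Now put $\lambda=(\frac12+2w)/(1+2w)$ and consider the state
$$x_1=x_2=\tfrac14-w(1-\lambda),\qquad x_3=\tfrac12+2w(1-\lambda)=\lambda,\qquad x_4=0.$$
This is a new equilibrium, with welfare $\lambda\approx\frac12$. The first two neighbourhoods sit on the flanks of their spikes. Their displacements add up and push the third neighbourhood clear of its own spike.

The example suggests that the spike at $\frac12$ should be wider than the spikes at $\frac14$, and that widths must keep growing as the underlying utility rises. The planner has other responses, such as using many thin spikes in place of a wide one. The next section deals with all of them.

## 5 Cheap Investments Must Be Steep

In this section we prove Theorem 1. Put $k=10^4$ and $N=12k$, and give every neighbourhood capacity $N$. There is one *centre* and there are $n-1$ identical *suburbs*:
$$f_0(x)=N+x/\kappa,\qquad f_i(x)=N+\min\{x,12-x\}\quad(1\le i<n).$$
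Choose $\kappa$ so that $f_0(N)=(N+7)/\epsilon$. Then $\kappa\ge\epsilon/2$. It is optimal for everyone to live in the centre, so
$$\epsilon\cdot\mathtt{opt}=N(N+7).\tag{1}$$

**Proposition 1.** *There is an absolute constant $c_0>0$ such that the following holds. If an investment secures $\epsilon\cdot\mathtt{opt}$ in this city, and the suburbs' functions $g_i$ are $\Lambda$-Lipschitz with $\Lambda\ge2$, then its cost is at least $c_0\min\{\epsilon,1/\log\Lambda\}$.*

Fix such an investment, and suppose its cost is at most $\eta$, where $0<\eta\le\eta_0\epsilon$ and $\eta_0$ is a sufficiently small absolute constant. It suffices to show that $\eta\log\Lambda$ is at least a positive absolute constant.

The proof has three steps. We turn the absence of bad equilibria into a sign condition. We then show that this forces spikes at spacing $O(\eta)$. Finally, we show that these spikes involve $\Omega(1/\eta)$ different scales.

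**For the rest of this section, subtract $N$ from all utilities.** This does not affect equilibria. The suburbs now peak at 6, and every equilibrium must have average utility at least 7.

### 5.1 Why: A Sign Condition

Extend each $g_i$ by setting $g_i(z)=g_i(0)-z$ for $z<0$. A point $z$ represents the population $z^+$. Call a vector $\mathbf z\in(-\infty,N]^n$ *level* if all the values $g_i(z_i)$ are equal and at most 6. Then
$$\textstyle\sum_i z_i^+\ne N\quad\text{for every level vector }\mathbf z.\tag{2}$$
Otherwise $\mathbf z^+$ would be an equilibrium with average utility at most 6.

A *basin* of neighbourhood $i$ is a connected component of $\{z\le N:g_i(z)<6\}$. Its *bottom* is the minimum of $g_i$ on it. An *exit* is an endpoint $q$ of a basin with $g_i(q)=6$, and we always regard it as attached to that basin. For $\lambda$ between the bottom and 6, let $q(\lambda)$ be the point of the closed basin nearest to $q$ at which $g_i=\lambda$. As $\lambda$ increases, $q(\lambda)$ moves monotonically towards $q$.

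A *selection* consists of one exit $q_i$ in each neighbourhood. Its bottom is the largest of the bottoms of its basins. Its *surplus* at level $\lambda$ is $\sum_i q_i(\lambda)^+-N$.

**Lemma 1.** *Consider a selection with bottom $b$.*

*(i) Its surplus is non-zero and has the same sign at all levels in $[b,6]$.*

*(ii) If the basin selected in neighbourhood $j$ has bottom $b$ and two exits, then switching to its other exit does not change this sign.*

*Proof.* The surplus is non-zero by (2). Fix $\lambda\in[b,6)$, and let $A_i$ be the closed interval between $q_i(\lambda)$ and $q_i$. In its interior, $\lambda<g_i<6$.

For (i), take any $j$ and put $A=A_j$. For (ii), take $\lambda=b$ and let $A$ be the closed basin in $j$. In both cases $g_j(A)\subseteq[\lambda,6]$, and $g_j\in\{\lambda,6\}$ at the ends of $A$. So the box $A\times\prod_{i\ne j}A_i$ contains exactly one level vector with $z_j$ at the left end of $A$, and exactly one with $z_j$ at the right end. We must show that $F(\mathbf z)=\sum_i z_i^+-N$ has the same sign at these two vectors.

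Suppose not. Choose $\theta_j=\pm1$ so that $\theta_jF$ is positive at the first and negative at the second. For $i\ne j$, let $\theta_i=1$ if $g_i=\lambda$ at the left end of $A_i$, and $\theta_i=-1$ otherwise. Consider the map
$$z_j\mapsto z_j+\theta_jF(\mathbf z),\qquad z_i\mapsto z_i+\theta_i\big(g_j(z_j)-g_i(z_i)\big)\quad(i\ne j),$$
followed by projection onto the box. By Brouwer's theorem it has a fixed point $\mathbf z$.

For $i\ne j$, the increment never points outwards at an end of $A_i$, so it vanishes at $\mathbf z$. Hence $\mathbf z$ is level. If $z_j$ were an end of $A$, its increment would then point strictly inwards. So $z_j$ is interior and $F(\mathbf z)=0$, contradicting (2). ∎

**Resting.** We often want a neighbourhood to be almost empty. Let $z_i$ be the least $x\ge0$ with $g_i(x)\le1$. Every $f_i$ is at most $\frac12$ on $[0,\epsilon/4]$, and $\eta<\epsilon/8$. Hence each $z_i$ exists and $\sum_i z_i\le2\eta$. We say that $i$ *rests* if we select the left exit of the basin containing $z_i$. This basin has bottom at most 1. At each level in $[1,6]$, the resting neighbourhoods hold a total population of at most $2\eta$.

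**Coordinates.** Each suburb has a *rising side* $[0,6]$ and a *falling side* $[6,12]$. The point with *coordinate* $y\in[0,6]$ is $y$ on the rising side and $12-y$ on the falling side. Thus the coordinate of a point equals its original utility. Put
$$e(y)=\sum_{i\ge1}\big[(g_i-f_i)(y)+(g_i-f_i)(12-y)\big],\qquad\text{so that}\quad\int_0^6e\le\eta.$$
Since $g_i(6)\ge6$, a basin meeting a side has an exit in the direction of increasing coordinate. We call this its *uphill* exit, and its other exit *downhill*. Since $g_i\ge f_i$, we have the following fact.

> **(U)** If $g_i<b<6$ at coordinate $y$, and $q$ is the uphill exit of the basin there, then $q(b)$ has coordinate in $(y,b]$.

### 5.2 Where: Spikes Must Be Closely Spaced

The states in which several suburbs share the population equally force a first set of spikes.

**Lemma 2.** *Every basin of a suburb that contains a point with coordinate in $[1.7,4.3]$ has length at most $1/500$.*

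*Proof.* Let $j$ be an integer with $N/j\in[1.5,4.5]\cup[7.5,10.5]$, so that $j\le80000$. Let $y^*$ be the coordinate of $N/j$, and put $\rho=2\sqrt\eta$. As $\rho^2>\eta$, some $y\in[y^*-3\rho,y^*-2\rho]$ has $e(y)<\rho$.

Take any $j$ suburbs. On the side containing $N/j$, select in each the uphill exit of the basin at coordinate $y$. Let all other neighbourhoods rest. Write $y_i(\lambda)$ for the coordinates of the $j$ selected points at level $\lambda$, and put $D(\lambda)=\sum_i(y_i(\lambda)-y^*)$. The surplus is within $2\eta$ of $\pm D(\lambda)$, where the sign depends only on the side.

By (U), $D(y^*-\rho)\le-j\rho<-2\eta$. Lemma 1(i) therefore gives $D(6)\le2\eta$. Each term of $D(6)$ is at least $-3\rho$, so each has absolute value at most $3N\rho+2\eta$. This is less than $1/2000$ when $\eta_0$ is small.

Thus every suburb has a point with $g_i=6$ within $1/2000$ of every such $N/j$. In each of the two ranges, consecutive values of $N/j$ differ by at most $10.5^2/N<1/1000$. The lemma follows. ∎

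We now halve the spacing repeatedly. A side is *$v$-fine at $c$* if it has a basin whose coordinates all lie in $[c-v,c+v]$ and whose bottom is at most $c+v$. A number $y_0\in[2,4]$ is *$v$-regular* if, with the exception of at most $21600$ suburbs, both sides of every suburb are $v$-fine at every $c\in[y_0-8v,y_0+8v]$.

Every interval of length $2\sqrt\eta$ in $[0,6]$ contains a point with $e<2\sqrt\eta$. So Lemma 2 implies that every $y_0\in[2,4]$ is $\frac1{100}$-regular. Fine sides let us control the total population.

> **(B)** Take some sides in distinct suburbs, with nominal coordinates $c_i$, each $v$-fine throughout $[c_i-v,c_i+v]$. Prescribe uphill or downhill for each, and fix $\lambda\in[\max_i c_i+2v,\,6]$. Then there are exits of the prescribed types, with bottoms at most $c_i+2v$, whose total population at level $\lambda$ is within $v$ of the nominal total.

To see this, choose the exits one at a time. Shift each nominal coordinate by at most $v$ to cancel the error so far, and use a basin supplied by fineness there. The new error is again at most $v$.

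Call $y_0\in[2,4]$ *typical* if $\int_{y_0-R}^{y_0+R}e\le600\eta R$ for all $0<R\le1$. By the maximal inequality, the atypical points have measure at most $1/100$.

**Lemma 3.** *Let $10^6\eta\le v\le1/200$. If $y_0$ is typical and $2v$-regular, then it is $v$-regular.*

*Proof.* Put $\rho=v/10$, and divide $[y_0-9v,y_0+9v]$ into 180 intervals of length $\rho$. The integral of $e$ over their union is at most $5400\eta v<\rho^2$. So in each interval we can choose a *sample* $y$ with $e(y)<\rho$. Say that a side *overshoots* at $y$ if the uphill exit of its basin at $y$ has coordinate greater than $y+2\rho$.

We claim that fewer than 60 sides of each kind, rising or falling, overshoot at $y$. Suppose that 60 sides of one kind do, and select their uphill exits. Put $b=y+\rho$ and $c=b-4v$. By (U), their coordinates at level $b$ lie in $(y,b]$. Between levels $b$ and 6, the sum of these coordinates therefore grows by more than $60\rho=6v$.

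Take $2k-60$ further suburbs that are not exceptional for $2v$-regularity, and let all other neighbourhoods rest.

- In $k-60$ of these suburbs use the same kind of side, with uphill exits and nominal coordinate $c-t$.
- In the other $k$ use the opposite kind, with downhill exits and nominal coordinate $c$.

Let $D(\lambda)$ be the sum of the $k$ coordinates of the first kind at level $\lambda$, minus the sum of the $k$ coordinates of the second kind. Since $N=12k$, the surplus is within $2\eta<v$ of $\pm D(\lambda)$, with a fixed sign.

The nominal value of $D(b)$ is a number in $[0,240v]$ minus $(k-60)t$. Choose $t\in[0,v]$ to make it equal to $-3v$. We have $[b-7v,b-2v]\subseteq[y_0-16v,y_0+16v]$, so (B) applies with $2v$ in place of $v$. It gives a selection with bottom at most $b$ and
$$-5v\le D(b)\le-v.$$
As the level rises, uphill coordinates increase and downhill coordinates decrease. Hence $D(6)\ge D(b)+6v\ge v$. The surplus changes sign, contrary to Lemma 1(i). This proves the claim.

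At most $180\cdot2\cdot60=21600$ suburbs have a side that overshoots at some sample. Take a side of any other suburb, and any $c'\in[y_0-8v,y_0+8v]$. Let $y$ be the sample of an interval containing $c'$, and let $y'$ be the sample four intervals lower. Then $3\rho\le y-y'\le5\rho$, so the uphill exit from $y'$ lies strictly between $y'$ and $y$. The basin at $y$ therefore has coordinates in $[y-5\rho,y+2\rho]\subseteq[c'-v,c'+v]$. Its bottom is less than $y+\rho\le c'+v$. ∎

Let $\delta$ be the number of the form $2^{-s}/100$, with $s$ an integer, that satisfies
$$10^6\eta\le\delta<2\cdot10^6\eta.\tag{3}$$
By induction, every typical point is $\delta$-regular. As a result, the rest of the city can make room for any few suburbs that we wish to examine.

**Lemma 4.** *Let $T$ be a set of at most five suburbs, and let $z\in[0,25]$. There are exits in all neighbourhoods outside $T$, with bottoms at most 3, whose total population at level 5 is within $2\delta$ of $N-z$.*

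*Proof.* The atypical points have measure at most $1/100$, so there are two typical points $c$ and $c+z/k$ in $[2,2.5]$. Choose $2k$ suburbs outside $T$ that are exceptional for neither. Use $k$ rising sides with nominal coordinate $c$, and $k$ falling sides with nominal coordinate $c+z/k$. The nominal population is $N-z$. Apply (B), and let the other neighbourhoods outside $T$ rest. The error is at most $\delta+2\eta\le2\delta$. ∎

### 5.3 How Steep: Counting the Scales

From now on we examine only rising sides. Consider a basin of a suburb that meets $[3.5,4]$ and has bottom at most 5. Its *valley* is the closed interval between the level-5 points of its two exits, and these points are its *banks*. The valley contains every point of the basin where $g_i\le5$. By Lemma 2 the basin lies in $[3.4,4.1]$, so its bottom exceeds 3. Distinct valleys of a suburb are at least $2/\Lambda$ apart, because $g_i$ reaches 6 between them.

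Lemma 1 has the following consequence.

> **(E)** Let $V$ be a valley. Take exits in all other neighbourhoods, with bottoms at most that of $V$ and total population $X$ at level 5. Then $N-X\notin V$.

Applying Lemma 4 with $z$ equal to the midpoint of $V$ shows that every valley has length less than $4\delta$.

Put $R=100\delta$. In $[3.5,4]$, take $\lfloor1/(6R)\rfloor$ closed intervals of length $R$ that are at least $2R$ apart. Discard those on which the integral of $e$ exceeds $R^2/100$. This removes at most $100\eta/R^2\le10^{-6}/R$ of them. We call the remaining intervals *windows*, and list them from left to right as $I_1,\dots,I_m$. For small $\eta_0$,
$$m\ge\frac1{7R}=\frac1{700\delta}.\tag{4}$$

Let $\mathcal V_i(t)$ be the set of valleys of suburb $i$ that contain some $y\in I_t$ with $e(y)<R$. Every such $y$ has $g_i(y)<5$, and so lies in a valley. By Markov's inequality, $\mathcal V_i(t)$ covers all of $I_t$ except a set of measure at most $R/100$.

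The bottoms of these valleys lie in $[\min I_t-R,\ \max I_t+R]$. Consequently, across all suburbs, *a bottom from an earlier window is at most any bottom from a later window*.

Let $a_i(t)$ be the greatest length of a valley in $\mathcal V_i(t)$, and put $a(t)=\max_i a_i(t)$. Then $a(t)<R/25$. We will show that $a(t)$ must keep shrinking.

A *ruler* of length $d$ consists of a set of at most two suburbs, and two ways of choosing one bank in each, whose sums differ by $d$. It is *available at time $t$* if its banks come from the families $\mathcal V_i(t')$ with $t'\le t$. The empty set is a ruler of length 0.

**Lemma 5.** *Let $t<m$, and suppose a ruler of length $d$ is available at time $t$. Let $i,i',j$ be distinct suburbs that it does not use. If $\max\{a_i(t),a_{i'}(t),2d\}\le a\le R/25$, then $a_j(t+1)\le a-d$.*

*Proof.* Let $c$ be the midpoint of $I_t$. We first show that for every $z$ with $|z-2c|\le R/10$, there are banks $w$ from $\mathcal V_i(t)$ and $w'$ from $\mathcal V_{i'}(t)$ such that
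$$|z-w-w'|\le a/2.\tag{5}$$

Let $H$ be the union of those gaps between consecutive valleys of $\mathcal V_i(t)$ that are longer than $a$. The points within distance $a$ of $H$ have measure at most $3|H|\le0.03R$. The points within $R/10$ of $c$ that are covered by $\mathcal V_{i'}(t)$ have measure at least $0.19R$. So for one such point $y'$, the point $z-y'$ is further than $a$ from $H$.

Let $w'$ be a bank of the valley containing $y'$. Then $z-w'\notin H$ and $|z-w'-c|<R/4$. Hence $z-w'$ lies in a valley of $\mathcal V_i(t)$, or in a gap of length at most $a$ between two of them. Either way it is within $a/2$ of a bank $w$. This proves (5).

Now suppose that $V\in\mathcal V_j(t+1)$ is longer than $a-d$. Since $a-d\ge d$, the set $V\cup(V+d)$ is an interval longer than $a$. Let $\mu$ be its midpoint, and let $\sigma$ and $\sigma+d$ be the two sums of the ruler.

Apply Lemma 4, with $T$ consisting of $i,i',j$ and the ruler's suburbs, to obtain a total population $Z$ within $2\delta$ of $N-(\sigma+\mu+2c)$. Then apply (5) to $z=N-Z-\sigma-\mu$. This gives
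$$N-(Z+\sigma+w+w')\in[\mu-a/2,\ \mu+a/2]\subseteq V\cup(V+d).$$
All the basins used outside $j$ have bottoms at most that of $V$. So one of the two settings of the ruler contradicts (E). ∎

A ruler shortens later valleys, and the difference between two valley lengths is a new ruler. This feedback forces exponential growth.

**Lemma 6.** $m\le45\log\Lambda$.

*Proof.* We record four facts, each for indices at most $m$.

(a) *All but at most two suburbs satisfy $a(t+1)\le a_i(t)\le a(t)$.* For any $j$, apply Lemma 5 with $d=0$, choosing $i$ and $i'$ among the three suburbs with the smallest values $a_i(t)$. This shows that $a(t+1)$ is at most the third smallest value.

(b) *If a ruler of length $d\le a(t)/2$ is available at time $t$, then $a(t+2)\le a(t)-d$.* Lemma 5 gives $a_j(t+1)\le a(t)-d$ for every $j$ not used by the ruler. Now apply (a) at time $t+1$.

(c) *We have $a(t)\ge1/\Lambda$ and $a(t+2)\le a(t)-2/\Lambda$.* Let $\nu=|\mathcal V_1(t)|$. Then $\nu a(t)\ge0.99R$, so $\nu\ge25$. The smallest gap between these valleys has length $d$ with
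$$\frac2\Lambda\le d\le\frac R{100(\nu-1)}\le\frac{a(t)}{50}.$$
The two ends of this gap form a ruler, to which (b) applies.

(d) *For each $p$, a ruler of some length $d_p$ is available at time $p+5$, where*
$$a(p+1)-a(p+5)\le d_p\le a(p)-a(p+5).\tag{6}$$
Take a valley of length $a(p+5)$ from window $p+5$. By (a), a different suburb has a valley from window $p$ with length in $[a(p+1),a(p)]$. Pair the left bank of one with the right bank of the other, and then the other way round. The two sums differ by the difference of the lengths.

Consider the indices $p=1,6,11,\dots$ with $p+5\le m$. Call $p$ *fast* if $a(p+5)<0.9\,a(p)$, and *slow* otherwise. The sequence $a(t)$ is non-increasing and stays in $[1/\Lambda,1]$, so at most $7\log\Lambda$ indices are fast.

Suppose that $p<p'$ are slow, and that $d_p$ and $d_{p'}$ lie in the same dyadic interval $[2^{-r},2^{1-r})$. Then
$$d_p<2d_{p'}\le a(p')/5\le a(p'+3)/2.$$
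So (b) applies to the ruler $d_p$ at both times $p'+1$ and $p'+3$. By (6),
$$d_{p'}\ge a(p'+1)-a(p'+5)\ge2d_p,$$
which is a contradiction. Hence slow indices occupy distinct dyadic intervals. By (c) and (6) we have $4/\Lambda\le d_p<1$, so at most $\log\Lambda$ indices are slow.

Therefore $\lfloor(m-1)/5\rfloor\le8\log\Lambda$, and the lemma follows. ∎

*Proof of Proposition 1.* By (3), (4) and Lemma 6, we have $\eta\log\Lambda\ge10^{-12}$. So the cost is at least $\min\{\eta_0\epsilon,\ 10^{-12}/\log\Lambda\}$. ∎

*Proof of Theorem 1.* After an $L$-steep investment, the suburbs' utilities have Lipschitz constant at most $1+L\cdot\mathtt{opt}/N^2\le2L/\epsilon$. Also $\log(2L/\epsilon)\le3\max\{\log L,1/\epsilon\}$. By Proposition 1 and (1), the cost is at least
$$\frac{c_0}3\min\Big\{\epsilon,\frac1{\log L}\Big\}=\frac{c_0}{3N(N+7)}\min\Big\{\epsilon^2,\frac\epsilon{\log L}\Big\}\cdot\mathtt{opt}.\qquad∎$$

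## 6 A Matching Guarantee

We now prove Theorem 2. Take an arbitrary instance, and rescale it so that $N=\mathtt{opt}=1$. The construction follows the lesson of Section 4. We turn each utility into a staircase and add spikes, making those on a higher step wider than those on all lower steps combined.

Fix a target $\tau>0$ and an integer $K\ge1$. Put
$$\hat f_i(x)=\min\{f_i(x),\ \tau,\ K\tau x,\ K\tau(u_i-x)\}.$$
This function is concave and vanishes at both ends, where its slopes are at most $K\tau$ in absolute value. So it is $K\tau$-Lipschitz.

A *cell* of neighbourhood $i$ is an interval $[\ell/K,(\ell+1)/K]\subseteq[1/K,\,u_i-1/K]$ with $\ell$ an integer. There are at most $nK$ cells in the city. List them as $J_1,J_2,\dots$ in non-decreasing order of $\beta_r$, the maximum on $J_r$ of the corresponding $\hat f_i$. Define
$$\gamma=\frac\tau{nK^2},\qquad b_r=\min\{\tau,\ \beta_r+r\gamma\},\qquad w_r=\frac{3^{\,r-nK(n+1)}}{4K^2},$$
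$$P_r=\tfrac1K\mathbb Z+\Big\{\sum_i\alpha_iu_i:\ \alpha_i\in\mathbb Z,\ |\alpha_i|\le2^{r-1}\Big\}.$$

On a cell $J_r$ of neighbourhood $i$, let $\phi_i(x)=\tau$ if $\operatorname{dist}(x,P_r)\le w_r$, and $\phi_i(x)=b_r$ if $\operatorname{dist}(x,P_r)\ge2w_r$. In between, interpolate linearly in the distance. Outside the cells, let $\phi_i=\tau$. The ends of $J_r$ belong to $P_r$, so $\phi_i$ is continuous. The *comb* is the investment
$$g_i=f_i+\phi_i-\hat f_i.$$

We have $g_i\ge f_i$ and $g_i\ge\phi_i$. If $\phi_i(x)<\tau$, then $x$ lies in a cell and $\hat f_i(x)=f_i(x)$. Hence $\phi_i=\min\{g_i,\tau\}$.

**Lemma 7.** *The comb costs at most $7n\tau/K$. Both $\phi_i$ and $g_i-f_i$ are Lipschitz with constant $2^{6n^2K}\tau$.*

*Proof.* The cost in one neighbourhood has four parts.

- The region outside the cells has length at most $3/K$, and costs at most $3\tau/K$.
- Raising each cell to $\beta_r$ costs at most $2\tau/K$, since $\hat f_i$ has total variation at most $2\tau$.
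- Raising it further to $b_r$ costs at most $\tau/K$, since $r\gamma\le\tau/K$.
- The set $P_r$ has at most $(2^r+1)^n\le3^{rn}$ points per period $1/K$. So the spikes occupy length at most $4w_r3^{rn}\le K^{-2}$ in each cell, and cost at most $\tau/K$ in all.

The Lipschitz constants are at most $\tau(K+1/w_1)\le3K^2\cdot9^{n^2K}\tau\le2^{6n^2K}\tau$. ∎

**Lemma 8.** *Under the comb, there is no feasible state $\mathbf x$ and non-empty set $S$ such that every neighbourhood outside $S$ is full, while the values $g_i(x_i)$ for $i\in S$ are below $\tau$ and differ pairwise by less than $\gamma$.*

*Proof.* Suppose there were. For each $i\in S$, the point $x_i$ lies inside a cell $J_{r(i)}$, and these indices are distinct. Let $j\in S$ have the largest index $r$. Then $b_r\le g_j(x_j)<\tau$. Every other $i\in S$ satisfies
$$\phi_i(x_i)>b_r-\gamma\ge b_{r(i)},$$
so $x_i$ is within $2w_{r(i)}$ of $P_{r(i)}$. Now
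$$x_j=1-\sum_{i\notin S}u_i-\sum_{i\in S\setminus\{j\}}x_i.$$
We have $1+\sum_{r'<r}2^{r'-1}=2^{r-1}$ and $\sum_{r'<r}2w_{r'}<w_r$. So $x_j$ is within $w_r$ of $P_r$. This gives $\phi_j(x_j)=\tau$, a contradiction. ∎

*Proof of Theorem 2.* Put $\tau=\epsilon$ and $K=\lfloor\log L/(6n^2)\rfloor$. If $K=0$, add the constant $\epsilon$ to every utility. This secures $\epsilon$ at cost at most $n\epsilon\le6n^3\epsilon/\log L$.

Otherwise, by Lemma 7, the comb is $L$-steep and costs at most $84n^3\epsilon/\log L$. Suppose that a resident has utility below $\tau$ in some equilibrium, and let $S$ be the set of neighbourhoods that are not full. Since $g_i(u_i)\ge\tau$ for all $i$, this resident lives in $S$. Every neighbourhood in $S$ then offers less than $\tau$. Since $g_i(0)\ge\tau$, all of them are occupied, so they offer equal utilities. This contradicts Lemma 8. The comb therefore secures $\epsilon$.

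For the quadratic bound we adapt the floor of [2]. Some neighbourhood $i$ has $u_i\max f_i\ge1/n$. By concavity,
$$f_i(x)\ge\psi(x):=\frac{\min\{x,\,u_i-x\}}{nu_i^2}.$$
Add $(\epsilon/u_i-\psi)^+$ to $f_i$. This investment is 1-steep, costs at most $n\epsilon^2$, and makes $g_i\ge\epsilon/u_i$ everywhere. In equilibrium, either $i$ is full or every resident of the city has utility at least $\epsilon/u_i$. In both cases the welfare is at least $\epsilon$. ∎

## 7 Finite Populations

*Proof of Theorem 3.* **Lower bound.** Use the city of Section 5, with its original utilities. Its optimum still satisfies (1). Take a finite investment with the required guarantee and cost $\eta$. We may assume $\eta\le1$, so every $s_i(\ell)$ is at most $M/N$.

For $x\in[0,N]$, let $Y_x=1+\operatorname{Bin}(M-1,x/N)$. Put $\zeta=2N/\sqrt M$, and define
$$g_i(x)=\zeta+\mathbb E\big[f_i(Y_xN/M)+s_i(Y_x)\big].$$

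We have $\mathbb E|Y_xN/M-x|\le\zeta$, so $|\mathbb Ef_i(Y_xN/M)-f_i(x)|\le\zeta$ for every suburb. The centre's utility is linear, so its error is at most $N/(M\kappa)\le\zeta$. Each probability $\Pr[Y_x=\ell]$ integrates to $N/M$ over $[0,N]$. Hence $g$ is a non-atomic investment of cost at most $\eta+2nN\zeta$.

For any function $h$, the derivative of $\mathbb Eh(Y_x)$ is $(M-1)/N$ times an average of the increments $h(\ell+1)-h(\ell)$. So the suburbs' functions $g_i$ are $M^2$-Lipschitz.

Let $\mathbf x$ be an equilibrium of $g$, and let each agent independently choose $i$ with probability $x_i/N$. An agent's expected utility from choosing $i$ is $g_i(x_i)-\zeta$. So this profile is a mixed Nash equilibrium, and its expected welfare is below the welfare of $\mathbf x$. It follows that $g$ secures $\epsilon\cdot\mathtt{opt}$. By Proposition 1,
$$\eta+\frac{4nN^2}{\sqrt M}\ \ge\ c_0\min\Big\{\epsilon,\frac1{2\log M}\Big\}.$$
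As $\epsilon\ge M^{-1/3}$, the second term on the left is at most half of the right-hand side for large $M$. The lower bound now follows from (1).

**Upper bound.** Rescale so that $N=\mathtt{opt}=1$. Some $f_i$ has maximum at least 1, and hence $f_i(x)\ge\min\{x,1-x\}$. Add $(\epsilon-\min\{x,1-x\})^+$ to it at the points $x=\ell/M$. This costs at most $\epsilon^2+\epsilon/M\le2\epsilon^2$, and every agent can then obtain $\epsilon$ by choosing $i$.

For the logarithmic bound, take the comb with $\tau=2\epsilon$ and $K=\lfloor\log M/(24n^2)\rfloor$, and put $s_i(\ell)=(g_i-f_i)(\ell/M)$. The Lipschitz constants in Lemma 7 are at most $M^{1/4}\tau$. The cost is therefore at most $7n\tau/K+n\tau M^{-3/4}=O(n^3\epsilon/\log M)$.

Consider a mixed equilibrium with expected populations $x_i$, and put $\xi=2\tau M^{-1/4}$. For large $M$ we have $3\xi<\gamma$. If a given agent chooses $i$, the resulting population $X$ satisfies $x_i\le\mathbb EX\le x_i+1/M$ and $\mathbb E|X-x_i|\le2/\sqrt M$. Therefore
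$$\mathbb Eg_i(X)\ge\mathbb E\phi_i(X)\ge\phi_i(x_i)-\xi.\tag{7}$$

Suppose that some agent has expected utility below $\epsilon=\tau/2$. By (7), every $i$ has $\phi_i(x_i)<\tau$. So $g_i(x_i)=\phi_i(x_i)$ and $x_i\ge1/K$. By Jensen's inequality, and because $f_i(x)/x$ is non-increasing,
$$\mathbb Ef_i(X)\le f_i(\mathbb EX)\le f_i(x_i)(1+K/M)\le f_i(x_i)+\xi.$$
Together with the Lipschitz bound on $g_i-f_i$, this gives $\mathbb Eg_i(X)\le g_i(x_i)+2\xi$ for every agent.

Since $x_i>0$, each neighbourhood $i$ is a best response for some agent. By (7), $g_i(x_i)+2\xi\ge g_j(x_j)-\xi$ for all $i$ and $j$. This contradicts Lemma 8, with $S$ the set of all neighbourhoods. So every agent has expected utility at least $\epsilon$. ∎

## 8 Conclusion

For a fixed, sufficiently large number of neighbourhoods, the worst-case cost of securing $\epsilon\cdot\mathtt{opt}$ by raising utilities is $\Theta(\min\{\epsilon^2,\epsilon/\log L\})\cdot\mathtt{opt}$. The quadratic law of [2] can be beaten in every city, but in the worst case only by exponentially steep investments.

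Three questions remain. What is the correct dependence on $n$, where our bounds differ by a factor $O(n^3)$? Does Theorem 1 survive if the planner may also lower utilities? And does it survive if only stable equilibria must be good? Our proof uses both the condition $g_i\ge f_i$ and the guarantee at unstable equilibria.
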